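# Lost Welfare in the Continuous Passenger-Taxicab Setting: a $(\log k)^{1/2+o(1)}$ Competitive Ratio for Every Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online ride sharing model of Fiat, Mansour and Shultz, a continuum of taxicabs follows an adversarial demand over $k$ locations. On some metrics no online algorithm can guarantee more than an $O(1/k)$ fraction of the optimal social welfare. We measure instead the welfare that is *lost*: unserved demand plus distance driven.

We prove that every $k$-point metric admits a deterministic online algorithm whose loss is at most $(\log k)^{1/2+o(1)}$ times that of the offline optimum with the same initial supply. The exponent $1/2$ is optimal, already on a line. When every location has positive demand, the algorithm's supplies are induced by surge prices.

The same ratio holds for fractional, discrete-time bipartite matching with delays. For both problems, the best earlier bound we know for general $k$-point metrics is $O(\log k)$. Our proof establishes existence by duality. It gives neither a polynomial-time algorithm nor an algorithm for indivisible taxicabs.

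## 1 Introduction

A ride sharing platform must position its cars without knowing how long the current demand will last. Chasing every fluctuation wastes driving, and ignoring fluctuations strands passengers. Fiat, Mansour and Shultz [1] cast this trade-off as an online problem in which the platform steers selfish drivers by surge prices. Their results for general road networks are mostly negative, and they close by asking for relaxations under which adaptive algorithms do well. We give one, and determine the exponent of its competitive ratio.

### 1.1 Network Model, Social Welfare, and Lost Welfare

One unit of taxicabs is spread over a metric space with $k$ locations. In each of $T$ steps one unit of demand appears, and then the supply may be moved. Social welfare is the demand served minus the distance driven.

It is shown in [1] that the best competitive ratio for welfare is $\Theta(1/\sqrt k)$ when all distances are $1$, and $\Theta(1/k)$ when all distances are $3/2$. For demand with average drift $\delta$, they obtain welfare $(1-\delta\ell_{\max})T$, where $\ell_{\max}$ is the diameter.

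We keep the model and the adversary, and evaluate a supply sequence by its *loss*, which is $T$ minus its welfare. The optimal sequences are unchanged. A competitive ratio $C$ for loss says that whenever the offline optimum has welfare $(1-\varepsilon)T$, the online algorithm has welfare at least $(1-C\varepsilon)T$.

### 1.2 Minimizing Lost Welfare in an Online Setting

The online and offline algorithms start from the same supply. Our results are as follows.

- On every $k$-point metric there is a deterministic online algorithm with ratio $(\log k)^{1/2+o(1)}$ for loss, independent of the distances and of $T$. If $k,\ell_{\max}\le n$, the ratio is also $O(\sqrt{\log n}\,(\log\log n)^6)$. Surge prices implement the algorithm when all demands are positive (Theorem 4.5).
- The bound $(\log k)^{1/2+o(1)}$ also holds for fractional bipartite matching with delays in discrete time (Corollary 4.7).
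- On $k$ points at unit spacing, every online algorithm has ratio $\Omega(\sqrt{\log k/\log\log k})$ (Theorem 4.6). This adapts a known construction to divisible supply.

So, up to the $o(1)$ in the exponent, no network is harder than a single road.

The upper bound compares two dual programs. The dual of the online problem is a price process that changes slowly *in expectation*. The dual of the offline problem must change slowly *in every outcome*. We convert the first into the second.

Each time scale can be converted at constant cost. Along a fixed pair of locations, the errors from $L$ scales cancel like a martingale and total about $\sqrt L$. The difficulty is that a general metric has too many pairs near each point for a union bound. We repeatedly replace the accumulated field by one whose slopes near any point are all controlled by a single random variable. This barely increases the variance along any pair, so the cancellation continues.

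### 1.3 Related Work

Matching with delays was introduced by Emek, Kutten and Wattenhofer [2]. Minimizing loss is a fractional form of its bipartite version: a rise in demand is a waiting passenger, and a fall in demand is a waiting taxicab. Azar, Chiplunkar and Kaplan [3] and Ashlagi et al. [4] give randomized $O(\log k)$-competitive algorithms through tree embeddings. Splitting mass into small units and taking expectations carries that bound over to our setting. Ashlagi et al. also prove a lower bound of $\Omega(\sqrt{\log k/\log\log k})$ for indivisible requests. We close the gap between these exponents for the fractional problem.

Kuo [5] recently obtained a deterministic ratio $O(\log m)$, where $m$ is the number of requests. For matching *without* delays on a line, the ratio $\Theta(\sqrt{\log n})$ is now known [6, 7].

Our loss is a special case of the metric allocation problem of Bansal and Coester [8]. That problem contains metrical task systems, so its ratio is $\Omega(\log^2k)$ on some metrics [9].

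Several ingredients come from elsewhere. Proving upper bounds through minimax is developed by Kesselheim, Molinaro, Patton and Singla [10]. The map in Lemma 3.2 is a penalized form of the local maximum-entropy approximants of Arroyo and Ortiz [11]. We telescope the growth of balls as in Fakcharoenphol, Rao and Talwar [12], use partitions of unity in the spirit of Lee and Naor [13], and use Lipschitz truncation as in Acerbi and Fusco [14].

## 2 Model and Notation

Logarithms written $\log$ are to base 2, and all $O(\cdot)$ constants are absolute. We often use McShane's theorem: a real $C$-Lipschitz function on a subset of a metric space has a $C$-Lipschitz extension to the whole space. Clipping a $C$-Lipschitz function between two others keeps it $C$-Lipschitz.

### 2.1 The Continuous Passenger-Taxicab Setting

Let $(V,\ell)$ be a metric space with $k\ge2$ points. Supplies and demands are probability vectors on $V$. For real vectors $s,s'$ of equal sum, the earthmover distance $\mathrm{em}(s,s')$ is the least cost of a flow from $(s-s')_+$ to $(s'-s)_+$. By duality,
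$$\mathrm{em}(s,s')=\max\{\langle f,s'-s\rangle : f \text{ is 1-Lipschitz}\}.\tag{1}$$

Fix a demand $d$, a new supply $s'$ and surge prices $r\ge0$. A taxicab that drives from $u$ to $v$ has utility $r_v\min(1,d_v/s'_v)-\ell_{uv}$, where the minimum is $1$ if $s'_v=0$. The prices *induce* $s'$ if every min cost flow from the current supply to $s'$ uses only best responses. The next lemma is essentially in [1, Section 3].

**Lemma 2.1.** If $d_v>0$ for all $v$, then every supply $s'$ is induced by some surge prices.

*Proof.* Choose $f\ge0$ attaining (1), and set $r_v=f_v\max(1,s'_v/d_v)$. The utility of driving from $u$ to $v$ is $f_v-\ell_{uv}\le f_u$. Equality holds on the support of every min cost flow. ∎

### 2.2 Online Setting

An initial supply $s^0$ is given. At time $t$ the algorithm sees $d^t$ and chooses $s^t$. Since $1-\sum_v\min(s_v,d_v)=\frac12\|s-d\|_1$, its loss is
$$\mathrm{loss}(s,d)=\sum_{t=1}^T\Big(\tfrac12\|s^t-d^t\|_1+\mathrm{em}(s^{t-1},s^t)\Big).$$
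Let $\mathrm{opt}(d)$ be the minimum loss. An algorithm is *$C$-competitive* if its loss is at most $C\cdot\mathrm{opt}(d)$ for every finite sequence $d$. In [1] the first placement is free. Under that convention our bounds acquire an additive term $C\ell_{\max}$, independent of $T$.

In the *relaxed* problem, $s^0$ and the $d^t$ are arbitrary real vectors, and $s^t$ is any real vector with the same sum as $s^0$. A step is *lazy* if it only moves mass from vertices where supply exceeds $d^t$ to vertices where it falls short, and overshoots at neither end. Lazy steps keep the supply nonnegative when the demand is nonnegative. By the following lemma it suffices to solve the relaxed problem.

**Lemma 2.2.** A relaxed online algorithm can be made lazy without increasing its loss.

*Proof.* Let the given algorithm play $x^t$, with $x^0=s^0$. Take a min cost flow from $(s^{t-1}-x^t)_+$ to $(x^t-s^{t-1})_+$. Go through its edges, executing as much of each as laziness allows, and call the result $s^t$.

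Every unfinished edge $(u,v)$ has $s^t_u\le d^t_u$ or $s^t_v\ge d^t_v$. Sources only lose mass and sinks only gain it. Hence executing the remaining flow would not decrease the $\ell_1$ distance to $d^t$, and $\|s^t-d^t\|_1\le\|x^t-d^t\|_1$. Moreover,
$$\mathrm{em}(s^{t-1},s^t)+\mathrm{em}(s^t,x^t)\le \mathrm{em}(s^{t-1},x^t)\le \mathrm{em}(s^{t-1},x^{t-1})+\mathrm{em}(x^{t-1},x^t).$$
Sum over $t$. ∎

### 2.3 Certificates and Lifts

Consider a finite probability space with a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ in which $\mathcal F_T$ contains all events. For real $\tau\ge0$ put $\mathcal F_\tau=\mathcal F_{\lfloor\tau\rfloor}$ and $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau]$.

*Space-time* is $X=V\times\{0,1,\dots\}$. The distance between $z=(u,t)$ and $z'=(v,t')$ is $|z-z'|=\ell_{uv}+|t-t'|$. We write $t(z)$ for the time of $z$, and $B(z,r)$ for a closed ball.

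A *field* is a random function $f:X\to\mathbb R$, and $f_t=f(\cdot,t)$. Bounds and Lipschitz conditions on fields hold in every outcome. The *projection* of $f$ is the field $(\Pi f)_t=\mathbb E_tf_t$.

**Definition 2.3.** A *certificate* is a field $\phi$ with the following properties:

- each $\phi_t$ is $\mathcal F_t$-measurable and 1-Lipschitz on $V$;
- the *drift* $p_t=\phi_t-\mathbb E_t\phi_{t+1}$ satisfies $|p_t|\le1$;
- $\phi_t=0$ for $t>T$.

A *$C$-lift* of $\phi$ is a field $\psi$ that is $C$-Lipschitz on $X$ and satisfies $\Pi\psi=\phi$.

A lift necessarily vanishes for $t>T$. A certificate that is constant in space has the 1-lift $\sum_{t'\ge t}p_{t'}$.

**Lemma 2.4.** If every certificate on $V$ has a $C$-lift, then the relaxed problem on $V$ has a deterministic $2C$-competitive algorithm.

*Proof.* First let $d$ be drawn from a known, finitely supported distribution on sequences of length $T$, and let $\mathcal F_t$ be generated by $d^1,\dots,d^t$. By (1) and linear programming duality, the least expected online loss is
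$$\max_{p,\phi}\ \min_s\ \mathbb E\sum_t\big(\langle p_t,d^t-s^t\rangle+\langle\phi_t,s^t-s^{t-1}\rangle\big).$$
Here all variables are adapted, $|p_t|\le\frac12$, each $\phi_t$ is 1-Lipschitz, and $s^t$ ranges over $\mathbb R^V$.

The inner minimum is finite only if $p_t=\phi_t-\mathbb E_t\phi_{t+1}$, with $\phi_{T+1}=0$. It then equals $\mathbb E\sum_t\langle p_t,d^t-s^0\rangle$. Setting $\phi_0=\mathbb E_0\phi_1$ gives a certificate.

Let $\psi$ be a $C$-lift of it. Since $\mathbb E_t(\psi_t-\psi_{t+1})=p_t$, the value above is the expectation of
$$\sum_t\langle\psi_t-\psi_{t+1},d^t-s^0\rangle=\sum_t\langle\psi_t-\psi_{t+1},d^t-s^t\rangle+\sum_t\langle\psi_t,s^t-s^{t-1}\rangle .$$
This identity holds for any sequence $s$. For the offline optimum, the right side is at most $2C\cdot\mathrm{opt}(d)$.

The loss is convex and piecewise linear in the algorithm's decisions. By minimax, for every finite set of sequences of equal length, one deterministic algorithm is $2C$-competitive on all of them. Unequal lengths are handled by padding each sequence with copies of its optimal final supply, which does not increase $\mathrm{opt}$.

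Finally, competitiveness on a sequence is a closed condition, and it confines the last decision on that sequence to a compact set. Tychonoff's theorem gives one algorithm for all sequences. ∎

## 3 Lifting Bounded Certificates

In this section $L$ is a sufficiently large integer, $k\le2^L$, and $\phi$ is a certificate with $|\phi|\le2^L$. Put
$$\theta=1/\log L,\qquad K=\theta^{-5}\sqrt L,\qquad Q=L^{10},\qquad h=\lceil\sqrt L\rceil .$$
All radii below are at most $2^{7L}$, so all balls have at most $e^{6L}$ points.

*Proof overview.* We split $\phi$ into time scales (Lemma 3.1) and combine the scales along a binary tree, leaving a gap of unused scales between siblings. In each gap we smooth the coarser sibling, so that near any point it is probably $K$-Lipschitz (Lemmas 3.2 and 3.5). We add the finer sibling only where this succeeds, reweighting it to preserve its projection (Lemma 3.6). The Lipschitz constant then grows by $O(K)$ per level instead of doubling. Averaging over shifts fills the gaps.

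For a pair $z\ne z'$ write $\nabla f=(f(z)-f(z'))/|z-z'|$. Let $\mathrm{lip}_rf(z)$ be the Lipschitz constant of $f$ on $B(z,r)$.

A field has *mean slope at most $\mu$* and *rms slope at most $\sigma$ at horizon $r$* if
$$|\mathbb E_\tau\nabla f|\le\mu\quad\text{and}\quad\mathbb E_\tau(\nabla f)^2\le\sigma^2$$
for every pair and every $\tau\le\min(t(z),t(z'))+r$. By the triangle inequality it suffices to check *elementary* pairs: two locations at one time, or one location at two consecutive times.

### 3.1 Splitting a Certificate into Scales

**Lemma 3.1.** There are 2-Lipschitz fields $\psi^0,\dots,\psi^L$ with $\Pi\sum_j\psi^j=\phi$, such that $|\psi^j|\le2^j$ and $\psi^j_t$ is $\mathcal F_{t+2^{j+1}-2}$-measurable. Any sum $\psi^i+\dots+\psi^{i+n-1}$ has mean slope at most $10$ and rms slope at most $10\sqrt n$ at horizon $2^i$.

*Proof.* Let $(Uf)_t=f_{t+1}$ and $(Pf)_t=\mathbb E_tf_{t+1}$. For adapted $f$ we have $\Pi U^nf=P^nf$. The operator $P$ maps certificates to certificates, and $|(1-P^n)\phi|\le n$.

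Let $a_j(x)=2^{-j}\sum_{n<2^j}x^n$, so that $a_{j+1}=a_j\cdot(1+x^{2^j})/2$. Define
$$\eta^j=\Big(1-\tfrac14(1+P^{2^j})^2\Big)\phi\quad(j<L),\qquad\eta^L=\phi,\qquad\psi^j=a_j(U)^2\eta^j .$$
Each $\eta^j$ is bounded by $2^j$ and is 2-Lipschitz in space. Since $(1-U)a_j(U)=2^{-j}(1-U^{2^j})$, the field $\psi^j$ is 2-Lipschitz on $X$, and $(1-U)\psi^j$ is $4\cdot2^{-j}$-Lipschitz.

The projections telescope:
$$\Pi(\psi^i+\dots+\psi^{i'})=a_i(P)^2\phi-a_{i'+1}(P)^2\phi,$$
where the last term is absent if $i'=L$. This is a difference of two certificates, and the full sum is $\phi$.

Take an elementary pair at time $t$ and shift it to time $\tau=t+2^i$. The slope of $\psi^i+\dots+\psi^{i'}$ changes by at most $\sum_{j\ge i}2^i\cdot4\cdot2^{-j}\le8$. Given $\mathcal F_\tau$, the shifted slope has mean at most $2$ in absolute value. This gives the mean slope $10$.

Let $x_j=\nabla\psi^j$ on the original pair. Then $|x_j|\le2$, and $x_j$ is $\mathcal F_{t+2^{j+1}}$-measurable. Given that $\sigma$-algebra, $\sum_{j<j'\le i'}x_{j'}$ has mean at most $10$ in absolute value. Expanding the square gives $\mathbb E_\tau(\sum_jx_j)^2\le(4+40)n$. ∎

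We set $\psi^j=0$ for $j<0$ and for $j>L$.

### 3.2 Regularizing a Random Field

**Lemma 3.2.** Let $Y$ be a mean-zero random function on a finite metric space $Z$, with $\|Y(z)-Y(z')\|_2\le\sigma|z-z'|$ for all pairs. Let $0<\rho_1<\dots<\rho_m$ have consecutive ratios at least $6/\theta$. Then there are random functions $Y_i$ and $G_i\ge0$ on $Z$, determined by $Y$, such that:

1. each $Y_i(z)$ is a convex combination of the $Y(a)$, $a\in Z$, with non-random coefficients;
2. $\|Y_i(z)-Y_i(z')\|_2\le(1+\theta)\|Y(z)-Y(z')\|_2$;
3. in every outcome, $|Y_i(z)-Y(z)|\le\rho_iG_i(z)$, and $Y_i$ is $G_i(z)$-Lipschitz on $B(z,\rho_i)$;
4. $\sum_i\mathbb E\,G_i(z)^2\le96\,\sigma^2\theta^{-1}\ln\big(e|Z|/|B(z,\rho_1)|\big)$.

*Proof.* Regard $y_a=Y(a)$ as a vector in the finite-dimensional Hilbert space $\mathcal H$ of random variables. Fix $i$, and put $\alpha=\sigma\rho_i$ and $\lambda=8\alpha^2/\theta$.

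For a probability vector $\pi$ on $Z$ let $y_\pi=\sum_a\pi_ay_a$. For $y\in\mathcal H$ define $F(y)=y_\pi$, where $\pi$ minimizes
$$\tfrac12\|y_\pi-y\|^2+\tfrac\theta2\sum_a\pi_a\|y_a-y\|^2+\lambda\sum_a\pi_a\ln\pi_a .$$
Up to a term independent of $\pi$, this objective is
$$\tfrac12\|y_\pi\|^2+\sum_a\pi_a\Big(\tfrac\theta2\|y_a\|^2-(1+\theta)\langle y_a,y\rangle+\lambda\ln\pi_a\Big).\tag{2}$$
The sum in (2) is convex in $\pi$. Thus (2) exceeds its minimum by at least $\frac12\|y_\pi-F(y)\|^2$. Applying this at $y$ and at $y'$ and adding gives
$$\|F(y)-F(y')\|^2\le(1+\theta)\langle F(y)-F(y'),y-y'\rangle .$$
So $F$ is $(1+\theta)$-Lipschitz.

Let $\xi$ be an auxiliary standard Gaussian vector in $\mathcal H$. Define
$$Y_i(z)=\mathbb E_\xi F(y_z+\alpha\xi),\qquad W_z=F(y_z+\alpha\xi)-y_z,\qquad G_i(z)=\rho_i^{-1}\sqrt{6\,\mathbb E_\xi W_z^2},$$
where the last formula is read outcome by outcome. Items 1 and 2 and the first half of item 3 follow.

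For $u\in\mathcal H$ we have
$$\mathbb E_\xi F(y_z+\alpha u+\alpha\xi)-y_z=\mathbb E_\xi\big[W_z\,e^{\langle\xi,u\rangle-\|u\|^2/2}\big].$$
The derivative of the exponential factor in a unit direction $v$ has second moment $e^{\|u\|^2}(1+\langle u,v\rangle^2)$, which is below $6$ when $\|u\|\le1$. By Cauchy–Schwarz, in each outcome the left side is $\rho_iG_i(z)$-Lipschitz on the unit ball. Substituting $u=(y_{z'}-y_z)/\alpha$ proves the second half of item 3.

For item 4, fix $z$ and translate so that $y_z=0$. Put $N(x)=\sum_ae^{-\|y_a\|^2/x^2}$. We bound the expected minimum of (2) at $y=\alpha\xi$ from both sides, using
$$\min_\pi\sum_a\pi_a(c_a+\lambda\ln\pi_a)=-\lambda\ln\sum_ae^{-c_a/\lambda}.$$

A fixed $\pi$ has expected objective at most $\sum_a\pi_a(\|y_a\|^2+\lambda\ln\pi_a)$. So the expected minimum is at most $-\lambda\ln N(\sqrt\lambda)\le-\lambda\ln N(\alpha)$.

By the same formula and Jensen's inequality, the expected minimum is at least
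$$\tfrac12\mathbb E_\xi\|W_z\|^2-\lambda\ln\sum_a\exp\Big(\Big(\frac{2\alpha^2}{\lambda^2}-\frac{\theta}{2\lambda}\Big)\|y_a\|^2\Big)\ \ge\ \tfrac12\mathbb E_\xi\|W_z\|^2-\lambda\ln N(6\alpha/\theta).$$
Hence
$$\mathbb E\,G_i(z)^2\le96\,\sigma^2\theta^{-1}\ln\frac{N(6\sigma\rho_i/\theta)}{N(\sigma\rho_i)}.$$
These bounds telescope over $i$. Finally, $N\le|Z|$ and $N(\sigma\rho_1)\ge|B(z,\rho_1)|/e$. ∎

We will apply this lemma on balls and glue the results.

**Lemma 3.3.** For each radius $b$ there are non-random functions $w_c\ge0$, $c\in X$, that sum to $1$, with $w_c$ supported in $B(c,b)$, such that
$$\sum_c\mathrm{lip}_rw_c(z)\le L^2/b\qquad\text{for all } z \text{ and all } r\le b/L^2.$$
Consequently $\sum_c\max_{B(z,r)}w_c\le2$ for such $r$, and $\sum_c|\nabla w_c|\le2L^2/b$ on every pair.

*Proof.* Let $u_c(z)=(e^{-6L|z-c|/b}-e^{-6L})_+$, $u=\sum_cu_c\ge\frac12$, and $w_c=u_c/u$. Then $\mathrm{lip}_ru_c(z)=O(L/b)(u_c(z)+e^{-6L})$, and only the at most $e^{6L}$ centers in $B(z,2b)$ matter. So $\sum_c\mathrm{lip}_ru_c(z)=O(L/b)\,u(z)$. In particular $u$ varies by at most a factor $2$ on $B(z,r)$. The quotient rule gives $\sum_c\mathrm{lip}_rw_c(z)=O(L/b)$. ∎

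If each $f_c$ is defined on $B(c,2b)$ and $|z-z'|\le b$, then
$$\nabla\Big(f+\sum_cw_cf_c\Big)=\sum_cw_c(z)\nabla(f+f_c)+\sum_cf_c(z')\nabla w_c.\tag{3}$$

### 3.3 Smoothing and Merging Blocks

Let $D$ be the least integer with $2^Dh\ge L$. Then $D\le1/\theta$ and $2^D\le2h$. Start from
$$H_0=h,\qquad\mathcal C_0=\{0,\dots,h-1\},\qquad\Lambda_0=K,\qquad\sigma_0=10\sqrt h.$$
With the gap $\Delta_n=\lceil\theta H_n\rceil$, define
$$H_{n+1}=2H_n+\Delta_n+2,\qquad\mathcal C_{n+1}=\mathcal C_n\cup(\mathcal C_n+H_n+\Delta_n),$$
$$\Lambda_{n+1}=(1+\theta)\Lambda_n+11K,\qquad\sigma_{n+1}=\sqrt2\,\sigma_n\big(1+3\theta+\sqrt{2^n/h}\big).$$
For $n\le D$ we have $\mathcal C_n\subseteq[0,H_n)$ and
$$|\mathcal C_n|=2^nh\le H_n\le3\cdot2^nh\le6L,\qquad\Lambda_n=O(K/\theta),\qquad10\sqrt{2^nh}\le\sigma_n=O(\sqrt{H_n}).$$

Define the *growth*
$$\gamma_z(r,R)=\ln\frac{R\,|B(z,R)|}{r\,|B(z,r)|}.$$
It is additive over consecutive ranges of radii, and it is $O(L)$ on all ranges we use.

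**Definition 3.4.** Let $a$ be an integer with $a+H_n\le7L$, and put $r=2^a$ and $R=2^{a+H_n}$. A *level-$n$ block at position $a$*, with *range* $[r,R]$, is a field $\Psi=\Phi+E$ such that $\Pi\Psi=\Pi\sum_{j\in a+\mathcal C_n}\psi^j$ and:

- **(B1)** $\Phi(z)$ and $E(z)$ are bounded by $R$ in absolute value and are $\mathcal F_{t(z)+R}$-measurable.
- **(B2)** $\Psi$ is $\Lambda_n$-Lipschitz.
- **(B3)** $\Phi$ has mean slope at most $10\cdot2^n$ and rms slope at most $\sigma_n$ at horizon $r$.
- **(B4)** $\mathbb E_{t(z)+r}\,\mathrm{lip}_rE(z)\le(1+\theta)^n\gamma_z(r,R)/\sqrt L$ for every $z$.

Slopes of $\Phi$ will add in squares. The field $E$ collects truncation errors, which add linearly and are charged to growth.

**Lemma 3.5.** Let $\Psi=\Phi+E$ be a level-$n$ block with range $[r,R]$, where $n<D$. Put $r^*=Q^22^{-\Delta_n}r$. There is a field $\Psi^*=\Phi^*+E^*$ with $\Pi\Psi^*=\Pi\Psi$ such that:

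- **(S1)** (B1) holds with $2R$ in place of $R$.
- **(S2)** $\Psi^*$ is $(\Lambda_n+10K)$-Lipschitz.
- **(S3)** $\Phi^*$ has mean slope at most $10\cdot2^n$ and rms slope at most $(1+2\theta)\sigma_n$ at horizon $r^*$.
- **(S4)** $\mathbb E_{t(z)+r^*}\,\mathrm{lip}_{r^*}E^*(z)\le(1+\theta)^n\gamma_z(r^*,R)/\sqrt L$.
- **(S5)** $\mathbb E_{t(z)+r^*}\,\mathrm{lip}_{r^*}\Psi^*(z)=O(\theta^3K)$.

*Proof.* Write $\sigma=\sigma_n$ and $\Lambda=\Lambda_n$. Let $m$ be the largest integer with $Q^{m+2}r^*\le r$. Then $m\ge\theta^2H_n/20$, so $\sigma^2/m=O(\theta^{-2})$. Put $\rho_i=Q^ir^*$ for $1\le i\le m$, and $b=Q\rho_m\le r/Q$.

*Step 1: regularize on one ball.* Fix $c\in X$. Let $Z=B(c,2b)$ and $\mathcal G_c=\mathcal F_{t(c)+3b}$. For $z\in Z$,
$$t(z)+r^*\le t(c)+3b\le t(z)+r.$$
So (B3) and (B4) apply on $Z$ given $\mathcal G_c$, and estimates given $\mathcal G_c$ imply estimates at horizon $r^*$.

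Let $A_c$ be the event that $E$ is $K$-Lipschitz on $Z$. By (B4) and Markov's inequality, it fails with conditional probability $O(\sqrt L/K)=O(\theta^5)$.

Condition on an atom of $\mathcal G_c$ and on $A_c$, and write $\mathbb E'$ for the resulting expectation. Then $\mathbb E'\Phi$ is $2\sigma$-Lipschitz on $Z$. Lemma 3.2 applies to $Y=\Phi-\mathbb E'\Phi$ with $2\sigma$ in place of $\sigma$. For $q(z)=\frac1m\sum_i\mathbb E'G_i(z)^2$ it gives
$$q(z)=O(\theta^{-3}L)=O(\theta^7K^2),\qquad q(z)=O\big(\theta^{-3}\gamma_z(r^*,r)\big)\ \text{ if }B(z,r^*)\subseteq Z.\tag{4}$$

*Step 2: truncate.* Fix $i$, write $\rho=\rho_i$ and $G=G_i$, and take balls inside $Z$. Let
$$F_i=\Psi+Y_i-Y=\mathbb E'\Phi+Y_i+E.$$
Since $2\sigma\le K$, this function is $(2K+G(z))$-Lipschitz on $B(z,\rho)$. Also $|F_i(z)-\Psi(z)|\le\rho G(z)$.

Let $S$ be the union of the balls $B(z,r^*)$ over all $z$ with $G(z)\le K$. On $S$,
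$$|F_i-\Psi|\le K\rho+(3K+\Lambda)r^*\le2K\rho.$$
On pairs in $S$, the slope of $F_i$ is therefore at most $3K$ at distances up to $\rho/2$, and at most $\Lambda+8K$ at larger distances. Extend $F_i|_S$ to a $(\Lambda+8K)$-Lipschitz function $\tilde F_i$ on $Z$, clipped between $\Psi-2K\rho$ and $\Psi+2K\rho$. If $S$ is empty, take $\tilde F_i=\Psi$.

The error $e_i=\tilde F_i-F_i$ vanishes on $B(z,r^*)$ when $G(z)\le K$. When $G(z)>K$, both $|e_i(z)|/\rho$ and $\mathrm{lip}_\rho e_i(z)$ are $O(\Lambda+G(z))=O(G(z)^2/(\theta K))$. Therefore
$$\mathrm{lip}_{r^*}e_i(z)+\frac{|e_i(z)|}{\rho}=O\Big(\frac{G(z)^2}{\theta K}\Big),\qquad|\nabla e_i|=O\Big(\frac{G(z)^2+G(z')^2}{\theta K}\Big).\tag{5}$$
For the second bound, use the first if $|z-z'|>\rho$. Otherwise use the ball of radius $\rho$ around the endpoint with the larger $G$.

*Step 3: average over $i$.* On $A_c$ set
$$\Phi_c=\frac1m\sum_i(Y_i-Y),\qquad E_c=\frac1m\sum_i(e_i-\mathbb E'e_i).$$
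Off $A_c$ set both to zero. Both have mean zero given $\mathcal G_c$. They have the following properties on $Z$, with all moments taken given $\mathcal G_c$.

(a) $\Psi+\Phi_c+E_c$ is $(\Lambda+9K)$-Lipschitz. Indeed, on $A_c$ it is the average of $\tilde F_i-\mathbb E'e_i$, and the average of $\mathbb E'e_i$ is $O(\theta^6K)$-Lipschitz by (4) and (5). Also $|\Phi_c+E_c|\le4K\rho_m$, because on $A_c$ this is the centered average of $\tilde F_i-\Psi$.

(b) $\|\nabla(\Phi+\Phi_c)\|_2\le(1+\theta)\sigma$ on every pair. On $A_c$ the mean of the slope is unchanged and its standard deviation grows by a factor of at most $1+\theta$, and off $A_c$ nothing changes. Also $\|\Phi_c(z)\|_2\le\rho_m\sqrt{q(z)}\le K\rho_m$.

(c) If $B(z,r^*)\subseteq Z$, then by (4) and (5) the mean of $\mathrm{lip}_{r^*}E_c(z)+|E_c(z)|/\rho_m$ is $O(\theta\gamma_z(r^*,r)/\sqrt L)$.

(d) If $B(z,r^*)\subseteq Z$, then the mean of $\mathrm{lip}_{r^*}(\Psi+\Phi_c+E_c)(z)$ is $O(\theta^3K)$. The complement of $A_c$ contributes $O(\theta^5\Lambda)$. On $A_c$ the field is $\mathbb E'\Phi+\frac1m\sum_iY_i+E+E_c$. These four terms contribute at most $2\sigma$, $\sqrt{q(z)}$, $O(\sqrt L)$ and $O(\sqrt L)$.

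(e) $|\Phi_c|,|E_c|\le r$. On $A_c$ the function $Y$ is $(\Lambda+2K)$-Lipschitz, so item 1 of Lemma 3.2 gives $|\Phi_c|\le4b(\Lambda+2K)$. Now use (a).

*Step 4: glue.* With the weights of Lemma 3.3 at radius $b$, set
$$\Phi^*=\Phi+\sum_cw_c\Phi_c,\qquad E^*=E+\sum_cw_cE_c.$$
The added terms have conditional mean zero. So the projection and the mean slope are unchanged.

The new values at $z$ are determined by $\mathcal F_{t(z)+4b}$ and the old values on $B(z,3b)$. Together with (e), this gives (S1).

For pairs at distance at most $b$, apply (3) with (a) for (S2), and with (b) and Minkowski's inequality for (S3). The last sum in (3) contributes $O(L^2K\rho_m/b)\le1/L$. For more distant pairs, the size bounds in (a) and (b) show directly that the added terms contribute at most $1/L$.

Finally, (3) gives
$$\mathrm{lip}_{r^*}\Big(f+\sum_cw_cf_c\Big)(z)\le\sum_c(\max w_c)\,\mathrm{lip}_{r^*}(f+f_c)(z)+\sum_c(\max|f_c|)\,\mathrm{lip}_{r^*}w_c(z).$$
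The maxima are over $B(z,r^*)$, and only centers with $B(z,r^*)\subseteq B(c,2b)$ contribute.

Take $f=0$ and $f_c=E_c$. By (c), the right side has mean at most $\gamma_z(r^*,r)/\sqrt L$, and adding (B4) gives (S4). Taking $f=\Psi$ and $f_c=\Phi_c+E_c$, and using (a) and (d), gives (S5). ∎

**Lemma 3.6.** Level-$n$ blocks exist for all $n\le D$ and all positions $a\le7L-H_n$.

*Proof.* At level $0$ take $\Phi=\sum_{j\in a+\mathcal C_0}\psi^j$ and $E=0$, and use Lemma 3.1.

We now build a level-$(n+1)$ block at position $a$, with range $[r,R]$. By induction we have two level-$n$ blocks:

- a fine block $\Psi'=\Phi'+E'$ at position $a$, with range $[r,R']$;
- a coarse block at position $a+H_n+\Delta_n$, with range $[2^{\Delta_n}R',R/4]$.

If $R'<1$, all scales of the fine block are negative, and the coarse block alone suffices. Otherwise apply Lemma 3.5 to the coarse block. This yields $\Psi^*=\Phi^*+E^*$ with $r^*=Q^2R'$.

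Take the weights $w_c$ at radius $b=QR'$. Let $A_c$ now be the event that $\Psi^*$ is $K$-Lipschitz on $B(c,2b)$. By (S5), it fails with probability $O(\theta^3)$ given $\mathcal F_{t(c)+3b}$. Define
$$M(z)=\sum_cw_c(z)\frac{\mathbf 1_{A_c}}{\Pr[A_c\mid\mathcal F_{t(c)+3b}]},\qquad\Phi=\Phi^*+M\Phi',\qquad E=E^*+ME'.$$
Then $0\le M\le1+\theta$, and
$$\mathbb E_\tau M(z)=1,\qquad\mathbb E_\tau(M(z)-1)^2\le\theta^2\qquad\text{for }\tau\le t(z)+2b.\tag{6}$$
The field $M$ is $4L^2/b$-Lipschitz. So for $f\in\{\Phi',E',\Psi'\}$,
$$|\nabla(Mf)-M(z)\nabla f|\le1/L.\tag{7}$$

The fine block at $z$ is $\mathcal F_{t(z)+R'}$-measurable. By (6), multiplying it by $M$ changes none of its earlier conditional means. Hence the projections of the two blocks add, and so do their bounds on mean slope. Property (B1) follows from (S1) and $4b\le R/2$.

For (B2), consider a pair $z,z'$. If $|z-z'|>b$ or $M(z)=M(z')=0$, then $|\nabla(M\Psi')|\le1$, and the slope of $\Psi$ is at most $\Lambda_n+10K+1$. Otherwise both points lie in a ball $B(c,2b)$ for which $A_c$ holds. Then (7) bounds the slope by $K+(1+\theta)\Lambda_n+1$. Both bounds are at most $\Lambda_{n+1}$.

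For the rms slope, take an elementary pair at time $t$, and let $\tau=t+2R'$. Then $\nabla\Phi'$ is $\mathcal F_\tau$-measurable. Put $\sigma^*=(1+2\theta)\sigma_n$. By (6), (S3) and Cauchy–Schwarz,
$$\mathbb E_\tau\big(\nabla\Phi^*+M(z)\nabla\Phi'\big)^2\le(\sigma^*)^2+(1+\theta^2)(\nabla\Phi')^2+2|\nabla\Phi'|\,(10\cdot2^n+\theta\sigma^*).$$
Take $\mathbb E_{t+r}$, and use (B3), (7) and $10\cdot2^n/\sigma_n\le\sqrt{2^n/h}$. This bounds the rms slope by $\sigma_{n+1}$.

For (B4), inequality (7) gives
$$\mathrm{lip}_rE\le\mathrm{lip}_{r^*}E^*+(1+\theta)\,\mathrm{lip}_rE'+1/L.$$
The three terms are paid for by the growth over the disjoint ranges $[r^*,R/4]$, $[r,R']$ and $[R',r^*]$, respectively. The last of these growths is at least $1$. ∎

**Theorem 3.7.** Let $L\ge1$. On a metric with at most $2^L$ points, every certificate with $|\phi|\le2^L$ has an $O(\sqrt L\log^6(L+1))$-lift.

*Proof.* We may assume that $L$ is a large integer. Let $\Psi_a$ be a level-$D$ block at position $a$, and set
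$$\psi=\frac1{|\mathcal C_D|}\sum_{a=-H_D}^{L}\Psi_a .$$
Each $j\in\{0,\dots,L\}$ lies in $a+\mathcal C_D$ for exactly $|\mathcal C_D|$ of these positions, so $\Pi\psi=\phi$. There are at most $8L$ terms and $|\mathcal C_D|\ge L$. Thus $\psi$ is Lipschitz with constant $8\Lambda_D=O(K/\theta)$. ∎

## 4 Competitive Online Algorithms for Arbitrary Metric Spaces

Theorem 3.7 handles metrics of bounded diameter. In this section we remove that restriction.

*Proof overview.* We cut a certificate into pieces, each spanning a polynomial range of distances. Only a constant number of pieces affect any spatial slope, but their changes over time can accumulate. We lift each piece so that it changes slowly at locations whose cluster grows little. The changes over time then form martingales whose variance is controlled by the total growth.

### 4.1 Extending a Lift

**Lemma 4.1.** Let $f$ be a $C$-Lipschitz field, and let $r:V\to[0,\infty)$ be 1-Lipschitz with $|\Pi f(v,t)|\le Cr(v)$. Let $\bar f(v,t)$ be the average of $\mathbb E_\tau f(v,t)$ over real $\tau\in[t,t+r(v)]$. Then $\Pi\bar f=\Pi f$, the field $\bar f$ is $O(C)$-Lipschitz, and $\bar f(v,t)$ is $\mathcal F_{t+r(v)}$-measurable with $|\bar f(v,t)|\le2Cr(v)$.

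*Proof.* For $\tau\ge t$, comparing $f(v,t)$ with $f(v,\lfloor\tau\rfloor)$ gives $|\mathbb E_\tau f(v,t)|\le C(r(v)+\tau-t)$. Only the Lipschitz bound remains to be shown.

Let $z=(v,t)$ and $z'=(v',t')$ be at distance $x$, with $t\le t'$. If $x\ge r(v)/2$, the bound on $|\bar f|$ suffices. Otherwise, replace $f(z')$ by $f(z)$ in the definition of $\bar f(z')$, at cost $Cx$. The uniform densities on the two averaging intervals differ by $O(x/r(v))$ in $L^1$, and $|\mathbb E_\tau f(z)|\le3Cr(v)$ on both intervals. ∎

**Lemma 4.2.** There is an absolute constant $\beta\ge2$ with the following property. If $\phi$ has a $C$-lift on $V$ and $U\subseteq V$, then every $C$-lift of $\phi|_U$ extends to a $\beta C$-lift of $\phi$.

*Proof.* We may assume $U\ne\emptyset$. Let $\psi$ be the lift on $V$ and $\psi'$ the lift on $U$. In each outcome, extend $\psi'-\psi$ to a $2C$-Lipschitz function $f$ on $X$. Since $\Pi f$ vanishes on $U$, Lemma 4.1 applies with constant $2C$ and $r(v)=\min_{u\in U}\ell_{uv}$. The field $\psi+f-\bar f$ is the required extension. ∎

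### 4.2 Removing the Dependence on Distances

Fix a certificate $\phi$, and put $\rho_j=(2k)^j$. For $j\ge1$, the *$j$-clusters* are the connected components of the graph that joins points at distance at most $\rho_j$. Let $P_j(v)$ be the $j$-cluster of $v$.

Let $\ell^j$ be the shortest-path pseudometric obtained by giving those joining edges length zero. Then $\ell-k\rho_j\le\ell^j\le\ell$. For $j'\ge j$, distinct $j'$-clusters are at $\ell^j$-distance more than $\rho_{j'}$.

Choose a *leader* in each 1-cluster. Each higher cluster inherits the leader of a largest cluster one level below it. Let $N_j$ be a maximal set with pairwise distances more than $\rho_{j+1}$ that contains the leaders of all $(j+1)$-clusters. On $N_j$ we have $\ell\le2\ell^j$.

Define $\phi^{(j)}$ backwards in time, starting from zero for $t>T$. To obtain $\phi^{(j)}_t$, extend $\phi_t|_{N_j}$ to a function that is 2-Lipschitz for $\ell^j$, and clip it to within $1$ of $\mathbb E_t\phi^{(j)}_{t+1}$. The clipping does not affect $N_j$. So $\phi^{(j)}$ is adapted, is 2-Lipschitz for $\ell^j$, has drift at most $1$, and satisfies $|\phi^{(j)}-\phi|\le3\rho_{j+1}$.

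Let $J$ be the first level with a single cluster. Then
$$\phi=(\phi-\phi^{(1)})+\sum_{j=1}^{J-1}\delta^j+\phi^{(J)},\qquad\delta^j=\phi^{(j)}-\phi^{(j+1)}.\tag{8}$$
The piece $\delta^j$ is 4-Lipschitz for $\ell^j$ and is bounded by $6\rho_{j+2}$. Its drift $p^j$ is bounded by $2$.

Put
$$g_j(v)=\log\frac{|P_{j+2}(v)|}{|P_j(v)|},\qquad\text{so that}\qquad\sum_jg_j(v)\le2\log k.$$
If $g_j(v)<1$, then $P_j(v)$ contains the leader of $P_{j+2}(v)$. That leader lies in $N_j\cap N_{j+1}$, so $\delta^j$ vanishes at $v$.

Let $C(L)$ be the least constant such that all certificates on metrics with at most $2^L$ points have $C(L)$-lifts. In the next two lemmas we assume $k\le2^L$, and that $\Gamma\ge2$ and $c$ satisfy
$$c\ge\sqrt\Gamma\log^6(L+1),\qquad C(y)\le c\sqrt y\quad\text{for }1\le y\le L/\Gamma.\tag{9}$$

**Lemma 4.3.** For each $j$ there is a field $\psi^j$ with $\Pi\psi^j=\delta^j$, such that $\psi^j_t$ is $O(c\sqrt L)$-Lipschitz for $\ell^j$ and $|\psi^j|=O(c\sqrt L\,\rho_{j+2})$. Moreover $\psi^j_t-\psi^j_{t+1}=p^j_t+\xi^j_t$, where:

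1. $\xi^j_t$ depends on $t$ only through $\lfloor t/\rho_j\rfloor$;
2. $|\xi^j_t(v)|=O(c\sqrt{g_j(v)})$, and $\xi^j_t(v)=0$ if $g_j(v)<1$;
3. $\mathbb E_{t+\rho_j}\xi^j_t=0$, and $\xi^j_t$ is $\mathcal F_{t+3\rho_j+\rho_{j+2}}$-measurable.

*Proof.* Write $\rho=\rho_j$. Restrict $\delta^j$ to times that are multiples of $\rho$, and divide times, distances and values by $\rho$. The result is four times a certificate on the space of $j$-clusters, and it is bounded by $24k^2$.

Work inside one $(j+2)$-cluster. The set $U_y$ of its $j$-clusters with $g_j\le y$ has at most $2^y$ members. For each $y\ge1$, the restriction to $U_y$ has a $c'\sqrt y$-lift, where $c'=O(c)$. This follows from (9) if $y\le L/\Gamma$, and from Theorem 3.7 and (9) otherwise.

Start with the zero lift on $\{g_j<1\}$. Using Lemma 4.2, extend it successively to $U_y$ for $y=1,\beta^2,\beta^4,\dots$, until $y\ge L$. By induction the lift on $U_y$ has constant $\beta c'\sqrt y$. This equals $c'\sqrt{\beta^2y}$, which is what the next extension requires.

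Next apply Lemma 4.1 with the constant radius $(2k)^2$. It acts on each location separately, so it preserves the bounds on every $U_y$ up to a constant factor. Distinct $(j+2)$-clusters are more than $(2k)^2$ apart in the present units. The size bound in that lemma therefore controls the slopes between them.

Undoing the scaling gives functions $\chi_n$ on $V$ with the following properties:

- $\mathbb E_{n\rho}\chi_n=\delta^j_{n\rho}$, and $\chi_n$ is $\mathcal F_{n\rho+\rho_{j+2}}$-measurable;
- $\chi_n$ is $O(c\sqrt L)$-Lipschitz for $\ell^j$, and $|\chi_n|=O(c\sqrt L\,\rho_{j+2})$;
- $|\chi_n(v)-\chi_{n+1}(v)|=O(c\sqrt{g_j(v)}\,\rho)$, and $\chi_n(v)=0$ if $g_j(v)<1$.

Let $S_t=\sum_{t'\ge t}p^j_{t'}$, so that $\mathbb E_tS_t=\delta^j_t$. Then $\Theta_n=\chi_n-S_{n\rho}$ has mean zero given $\mathcal F_{n\rho}$. For $t=(n+\lambda)\rho$ with $0\le\lambda<1$, define
$$\psi^j_t=S_t+(1-\lambda)\Theta_{n+2}+\lambda\Theta_{n+3}.$$
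Its projection is $\delta^j$. It differs from $(1-\lambda)\chi_{n+2}+\lambda\chi_{n+3}$ by a function that is bounded by $6\rho$ and constant on $j$-clusters. This gives the size and spatial bounds. Items 1–3 follow from $\xi^j_t=(\Theta_{n+2}-\Theta_{n+3})/\rho$. ∎

**Lemma 4.4.** Under (9), $C(L)=O\big(c\sqrt{L\log(2cL)}\big)$.

*Proof.* The first term of (8) is three times a certificate and is bounded by $12k^2$. It has an $O(c\sqrt L)$-lift by Theorem 3.7. The last term is constant in space and has a 1-lift. Let $\psi$ be the sum of these two lifts and all the $\psi^j$. Then $\Pi\psi=\phi$.

*Slopes in space.* Suppose $\rho_i<\ell_{uv}\le\rho_{i+1}$. Levels $j>i$ contribute nothing to $\psi_t(u)-\psi_t(v)$. Levels $j\le i-2$ contribute $O(c\sqrt L\,\rho_i)$ in total, by their size bounds. Only two other levels remain. Hence $\psi_t$ is $O(c\sqrt L)$-Lipschitz.

*Slopes in time.* At each $v$, at most $2L$ levels have $g_j(v)\ge1$. So $\psi$ is always $O(cL^{3/2})$-Lipschitz in time. We show a better bound with high probability.

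Fix $(v,t)$, and consider the two sequences $(\xi^j_t(v))_j$ and $(\xi^j_{t+\rho_j}(v))_j$. The $j$th term of either has mean zero given $\mathcal F_{t+\rho_j}$ and is $\mathcal F_{t+\rho_{j+3}}$-measurable. Splitting by $j\bmod3$ gives six martingale difference sequences. In each, the squares of the bounds on the terms sum to $O(c^2L)$.

Let $0<\varepsilon<\frac12$. By the maximal form of Azuma's inequality, with probability at least $1-\varepsilon$ given $\mathcal F_t$, every sum of consecutive terms of either sequence is $O(c\sqrt{L\log(1/\varepsilon)})$. We claim that on this event
$$|\psi_t(v)-\psi_{t+n}(v)|\le C'n\quad\text{for all }n\ge1,\qquad\text{where }C'=O\big(c\sqrt{L\log(1/\varepsilon)}\big).\tag{10}$$

Let $\rho_i\le n<\rho_{i+1}$. As for spatial slopes, the levels $j\le i$ and the two outer terms of (8) contribute $O(c\sqrt L\,n)$. For $t\le t'<t+n$, the drifts $\sum_{j>i}p^j_{t'}$ telescope and are bounded by $2$.

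For $j>i$, the term $\xi^j_{t'}$ equals $\xi^j_{t+\rho_j}$ if $(t,t']$ contains a multiple of $\rho_j$, and equals $\xi^j_t$ otherwise. The first case holds on an initial segment of the levels. So $\sum_{j>i}\xi^j_{t'}(v)$ consists of two sums of consecutive terms. This proves (10).

*Truncation.* Define $\tilde\psi$ backwards in time, starting from zero for $t>T$, by clipping $\psi_t$ to within $C'$ of $\tilde\psi_{t+1}$. This preserves the spatial Lipschitz constant, so $\tilde\psi$ is $O(C')$-Lipschitz on $X$.

If (10) holds, then $\tilde\psi_t(v)=\psi_t(v)$. To see this, suppose $\tilde\psi_t(v)>\psi_t(v)$, and let $t+n$ be the first later time at which $\tilde\psi\le\psi$ at $v$. Then
$$\psi_t(v)<\tilde\psi_t(v)=\tilde\psi_{t+n}(v)-C'n\le\psi_{t+n}(v)-C'n,$$
contrary to (10). The other direction is symmetric.

Thus $\psi-\tilde\psi$ is $O(cL^{3/2}+C')$-Lipschitz, and it vanishes at $(v,t)$ with probability at least $1-\varepsilon$ given $\mathcal F_t$. Its projection $\phi-\Pi\tilde\psi$ therefore has spatial slope and drift $O(\varepsilon(cL^{3/2}+C'))$.

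Take $\varepsilon=(AcL)^{-3}$ for a large constant $A$. Then $2(\phi-\Pi\tilde\psi)$ is a certificate. Repeating the construction on it, and summing the resulting geometric series, gives an $O(C')$-lift of $\phi$. ∎

We can now state the main theorem.

**Theorem 4.5.** For every metric on $k$ points and every initial supply, there is a deterministic lazy online algorithm whose competitive ratio for loss is at most $(\log k)^{1/2+o(1)}$. The $o(1)$ term depends only on $k$. If $k,\ell_{\max}\le n$, there is also one with ratio $O(\sqrt{\log n}\,(\log\log n)^6)$.

Both bounds hold for the relaxed problem as well. In the passenger-taxicab setting, if every location has positive demand at every step, the supplies are induced by surge prices.

*Proof.* Let $L=\log k$ and $\Gamma=2^{\sqrt{\log L}}$, where we may assume that $k$ is large. For a large constant $A$ put
$$c_0=\sqrt\Gamma\log^6(L+1),\qquad c_{i+1}=Ac_i\sqrt{\log(2c_iL)}.$$
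By induction, Lemma 4.4 gives $C(y)\le c_i\sqrt y$ for all $y\le L$ with $1\le y<\Gamma^i$. The case $i=0$ is vacuous.

After $O(\sqrt{\log L})$ steps we reach $y=L$. Each step multiplies $c_i$ by $O(\sqrt{\log L})$ as long as $c_i\le L$. Hence
$$C(L)\le\sqrt L\cdot2^{O(\sqrt{\log L}\,\log\log L)}=L^{1/2+o(1)}.$$

For the second bound, fix a location $v_0$. The field $\phi_t-\phi_t(v_0)$ is twice a certificate and is bounded by $\ell_{\max}$, so Theorem 3.7 applies to it. The remainder is constant in space.

The theorem now follows from Lemmas 2.4, 2.2 and 2.1. ∎

### 4.3 Impossibility Results

The next proof follows the multi-scale idea of Ashlagi et al. [4]. We include it because a lower bound for indivisible requests does not automatically apply to divisible supply.

**Theorem 4.6.** On the line $\{0,\dots,k-1\}$ with uniform initial supply, every online algorithm has competitive ratio $\Omega(\sqrt{\log k/\log\log k})$ for loss. This holds even for randomized algorithms, with an additive constant allowed, and with positive demand everywhere.

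*Proof.* Let $J$ be the largest integer with $(2J)^J<k$, so that $J=\Theta(\log k/\log\log k)$. Put $M=2J$, $N=M^J$ and $\eta=1/(4Jk)$.

For $0\le j<J$, let $a_j(e)=(-1)^{\lfloor e/M^j\rfloor}$ if $0\le e<N$, and $a_j(e)=0$ otherwise. Define
$$\mu_j(v)=a_j(v-1)-a_j(v),\qquad f_j(v)=\sum_{e<v}a_j(e).$$
The vector $\mu_j$ has sum zero and $\|\mu_j\|_1=2N/M^j$. The function $f_j$ is 1-Lipschitz with values in $[0,M^j]$, and $\langle f_j,\mu_j\rangle=N$.

Draw independent random signs $\epsilon_0,\dots,\epsilon_{J-1}$. A *round* consists of phases $0,\dots,J-1$, followed by one step with demand $s^0$. Phase $j$ lasts $M^j$ steps and has the positive demand $d=s^0+\eta\sum_{i\le j}\epsilon_i\mu_i$.

Let $s$ be the online supply just before phase $j$. It is independent of $\epsilon_j$, so $\mathbb E\,\epsilon_j\langle f_j,d-s\rangle=\eta N$. At each step $t$ of the phase,
$$|\langle f_j,d-s\rangle|\le\mathrm{em}(s,s^t)+M^j\cdot\tfrac12\|d-s^t\|_1.$$
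The average of the right side over the phase is at most the loss in the phase. So the expected online loss per round is at least $\eta NJ$.

The offline algorithm moves at once to the demand of the last phase, and returns to $s^0$ in the final step. Each move has expected cost $\eta\sum_e\mathbb E|\sum_j\epsilon_ja_j(e)|\le\eta N\sqrt J$. The demand it leaves unserved in phase $j$ is at most $\eta M^j\sum_{i>j}N/M^i\le\eta N/(M-1)$. Its expected loss per round is thus at most $3\eta N\sqrt J$.

Repeating independent rounds absorbs any additive constant. ∎

### 4.4 Extensions

In *fractional bipartite matching with delays*, masses of positive and negative requests arrive at points of $V$ at integer times. The algorithm may match any amounts of opposite pending requests, paying the distance per unit matched. Each pending unit costs $\frac12$ per step. Any other positive rate is equivalent after rescaling the metric.

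**Corollary 4.7.** On every $k$-point metric, this fractional, discrete-time problem has a deterministic online algorithm whose cost up to any time is at most $(\log k)^{1/2+o(1)}$ times the least offline cost up to that time.

*Proof.* Let $s^0=0$, and let $d^t$ be the cumulative signed arrivals. Opposite requests at the same point are matched at once, for free. A lazy supply sequence is then a matching strategy with pending vector $d^t-s^t$, and its cost is its loss. Conversely, every matching strategy gives a relaxed supply sequence whose loss is at most its cost. Apply Theorem 4.5. ∎

## 5 Discussion

The $O(1/k)$ bound of [1] suggests that little can be done online on a general road network. Theorem 4.5 limits where that bound can apply. If the offline optimum loses an $\varepsilon$ fraction of the total demand, then an online algorithm loses at most an $\varepsilon(\log k)^{1/2+o(1)}$ fraction, on any network.

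Several questions remain.

- Our algorithm comes from minimax and compactness. An explicit polynomial-time algorithm with the same ratio would be valuable.
- The duality argument needs divisible supply. We do not know whether the exponent $1/2$ is achievable for indivisible taxicabs on general metrics.
- The upper and lower bounds still differ by a factor $(\log k)^{o(1)}$.
- Surge prices cannot pay a taxicab to wait where there are no passengers. It is open whether they can achieve the same ratio when some locations have zero demand.
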